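# Informative Path Planning with Certified Error: Coupled Routing, Near-Tight Bicriteria Bounds, and Continuous Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survey robot should follow the shortest tour whose readings guarantee a prescribed accuracy. Existing approximation guarantees for non-stationary fields address a coverage surrogate of this problem. We study the problem itself, choosing sensing locations and route together. The field has norm at most $B$ in the reproducing kernel Hilbert space of a known kernel with variance at most one. Each reading is off by at most $\varepsilon$, and $\rho=B^2/\varepsilon^2$. With $n$ locations and any slack $\delta\in(0,1]$, we find a tour that certifies worst-case error $(1+\delta)\tau$ and is within a factor $O((\rho/\delta^2+\log n)\log n)$ of the shortest tour certifying $\tau$. This takes randomized polynomial time on tree metrics and quasi-polynomial time on all metrics. Polynomial time on all metrics costs one more logarithm.

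Unless NP has randomized quasi-polynomial algorithms, the ratio is optimal up to $\log^\eta n$ for every $\eta\in(0,1)$, provided that $\rho\ge64$, $\delta\le1/4$, and $\rho/\delta^2\le2^{\log^{1-\eta}n}$. For squared exponential and Attentive kernels, with dimension, number of components, lengthscale ratio, and $\delta$ fixed, the ratio becomes polylogarithmic in $n$ and in the inverse noise level and target. For these kernels the same holds under the true Gaussian process posterior variance constraint. The algorithms extend to continuous workspaces when the kernel is Hölder continuous.

## I. Introduction

### Motivation: Maps with Guarantees

The user of a bathymetric chart needs to know how wrong it can be, and the operator of the survey vehicle needs the mission to be short. Informative Path Planning (IPP) under bounded uncertainty combines these requirements. The user states a tolerance, and the planner finds the cheapest route that meets it.

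### Shortcomings of Decoupled Coverage

Jakkala et al. [1] recently proposed a theoretical foundation for this task. They motivate Gaussian process (GP) predictive variance through error bounds in a reproducing kernel Hilbert space (RKHS), and they show that GreedyCover [2] attains the approximation threshold of Set Cover.

As they note, the guarantee refers to a binary matrix recording what each reading achieves *alone*. It bounds the number of sensing locations, and the route is computed afterwards. It therefore makes no comparison with tours that combine readings or choose locations to save travel.

### Research Gap: Error, Coupling, and Continuous Space

Three questions arise from [1]:

1. Can a planner guarantee worst-case error and approximation quality simultaneously?
2. What is the best possible guarantee when sensing and routing are coupled?
3. Can such a guarantee be obtained in finite time in continuous space?

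### Key Contributions

We answer these questions for known kernels, allowing a factor $1+\delta$ in the accuracy target.

- **A Coupled Planner for Every Kernel:** Under bounded noise, WitnessCover has ratio $O((\rho/\delta^2+\log n)\log n)$, in randomized polynomial time on trees and quasi-polynomial time in general (Theorem 1). The benchmark may combine its readings with any estimator.
- **A Nearly Matching Lower Bound:** Under the complexity assumption and parameter range stated in the abstract, the ratio $(\rho/\delta^2+\log n)\log^{1-\eta}n$ is unattainable (Theorem 4). The difficulty of combining readings thus *multiplies* the difficulty of routing.
- **Polylogarithmic Ratios for Attentive Kernels:** For the kernel family used in [1], with its structural parameters and $\delta$ fixed, the dependence on noise is only polylogarithmic. This also covers the coupled posterior variance problem of [1], for any travel metric (Theorem 2).
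- **Continuous Workspaces:** For Hölder continuous kernels, the guarantees hold against continuous routes and at every point of a compact workspace (Theorem 3).

## II. Related Work

### A. Planning with Uncertainty Guarantees

Suryan and Tokekar [3] and Dutta et al. [4] plan tours that bound posterior variance for stationary kernels in convex environments. GreedyCover and GCBCover [2] allow obstacles and non-stationary kernels such as the Attentive kernel [5]. GCBCover accounts for travel, but its guarantee concerns budgeted coverage of the single-observation matrix. Robust observation selection [6] assumes that variance reduction is submodular, which can fail [7].

### B. Deterministic Error Bounds

Wakulicz et al. [8] use an RKHS error bound to guide a planner, without an approximation ratio. The exact worst-case error of a *given* sample set is classical in optimal recovery [9] and is computable by convex programming [10]. Recent sharp results on uniform recovery [11] count noiseless samples and have no travel cost.

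### C. Optimization Methods and Hardness

Our routing subroutines are group Steiner rounding [12], tree embeddings [13], and submodular orienteering [14], [15]. Group Steiner approximation remains under active study [16], but we use only these classical bounds.

Several other ideas are borrowed:

- Reweighting constraints between orienteering calls follows Im et al. [17].
- Generating hitting constraints on demand is familiar from geometric set cover [18].
- Lemma 1 is a margin argument in the style of the perceptron bound [19].
- The information-gain potential is standard in GP optimization [20], and Lemma 3 is a form of the screening effect [21].

Hardness is known separately for sparse regression [22] and for group Steiner tree [23]. Our gadget adapts the three-term structure of Kortsarz's spanner reduction [24].

**Research Gap:** To our knowledge, no earlier work bounds tour length against the true optimum under the worst-case error constraint for general kernels, or under the posterior variance constraint for Attentive kernels among obstacles.

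## III. Preliminaries: Kernels and Estimators

Let $k$ be a positive semi-definite kernel on $\mathcal X$ with $k(z,z)\le1$. Let $\|\cdot\|$ be its RKHS norm and put $k_z=k(\cdot,z)$, so that $|f(z)|=|\langle f,k_z\rangle|\le\|f\|$. We write $\log u$ for $\max\{1,\log_2u\}$.

**Linear Estimators:** For weights $a\in\mathbb R^S$ on a finite set $S$, define
$$\mathrm{res}_x(a)=\Big\|k_x-\sum_{c\in S}a_ck_c\Big\|.$$

**Gaussian Noise:** Under the prior $\mathcal{GP}(0,k)$ with independent noise of variance $\sigma_n^2>0$, the posterior variance is
$$\sigma^2_{\rm post}(x\mid S)=\min_{a\in\mathbb R^S}\ \mathrm{res}_x(a)^2+\sigma_n^2\|a\|_2^2. \tag{1}$$

**Bounded Noise:** In the deterministic model of [1, Theorem 2], we assume $\|f\|\le B$ and that each reading differs from $f(c)$ by at most $\varepsilon$. We rescale so that $B=1$. The signal-to-noise ratio is then $\rho=1/\varepsilon^2$. We assume $0<\varepsilon<1$, since readings with $\varepsilon\ge1$ certify nothing.

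## IV. Problem: Coupled Planning Under Accuracy Constraints

### A. System Setup

We are given a set $\mathcal V$ of $N$ evaluation locations, a set $\mathcal C$ of $M$ candidate locations, and a depot $o$. Travel costs form a metric on $\mathcal C\cup\{o\}$, with zero distances allowed. The metric need not be related to the kernel. Let $\mathrm{cost}(S)$ be the length of the shortest closed tour through $o$ and $S\subseteq\mathcal C$.

Repeated readings are modeled by copies of a candidate. Sensing costs $w_c$ are included by adding $(w_c+w_{c'})/2$ to the distance between distinct $c$ and $c'$, with $w_o=0$.

### B. Problem Statement

Define
$$\mathrm{err}(x\mid S)=\max\{f(x):\ \|f\|\le1,\ |f(c)|\le\varepsilon\ \ \forall c\in S\}. \tag{2}$$
For targets $\tau,\sigma_{\rm tar}\in(0,1)$, the two coupled problems are
$$\mathrm{OPT}=\min\{\mathrm{cost}(S):\ \mathrm{err}(x\mid S)\le\tau\ \ \forall x\in\mathcal V\}, \tag{3}$$
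$$\mathrm{OPT}_{\rm var}=\min\{\mathrm{cost}(S):\ \sigma^2_{\rm post}(x\mid S)\le\sigma^2_{\rm tar}\ \ \forall x\in\mathcal V\}. \tag{4}$$
Problem (4) is the formulation of [1] with tour length as its cost. We assume feasibility and write $S^*$ for an optimal set. Running times treat real arithmetic and eigendecomposition as exact.

## V. Optimization Objective: Worst-Case Error

### A. The Exact Error

**Proposition 1** (Minimax Error; classical [9]). *The smallest worst-case error at $x$ achievable by any estimator from readings on $S$ equals*
$$\mathrm{err}(x\mid S)=\min_{a\in\mathbb R^S}\ \mathrm{res}_x(a)+\varepsilon\|a\|_1. \tag{5}$$
*The minimizing weights define a linear estimator that attains it.*

Adaptivity does not improve the benchmark, by the argument of Bakhvalov [25]. If a deterministic adaptive planner guarantees error $\tau$, the tour it follows on all-zero readings is feasible for (3).

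### B. Comparison with Predictive Variance

Formulas (1) and (5) penalize weights differently, so variance alone does not control worst-case error. Take $\|k_x\|=1$. Place $j$ candidates with feature $\varepsilon k_x$ together at distance 1 from the depot, and one candidate with feature $k_x$ at distance 2.

The near candidates give variance $(1+j\varepsilon^2/\sigma_n^2)^{-1}$, which meets any target for large $j$. Yet their worst-case error is 1, the same as with no data. A tour twice as long achieves error $\varepsilon$.

### C. Implications for Informative Path Planning

Call $f$ a *witness* at $x$ if $\|f\|\le1$ and $f(x)>\tau$.

> A tour is feasible for (3) exactly when, for every witness $f$, it visits a location where $|f|>\varepsilon$.

Problem (3) is thus a group Steiner problem with infinitely many groups. With slack, only a few of them need to be generated for each $x$.

## VI. Optimization Method: WitnessCover

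All proofs are in the Appendix.

### A. Theoretical Foundations

The planner builds $S$ in rounds, adding one tour per round. At the start of a round, a *scoring rule* for each active $x$ either retires $x$ or returns scores $s_x:\mathcal C\to[0,\infty)$ that vanish on the current $S$. Write $s_x(P)=\sum_{c\in P}s_x(c)$. When the round adds the set $P$, a counter $m_x$ increases by $\min\{1,s_x(P)\}$.

- The rule is *valid* if its scores always satisfy $s_x(S^*)\ge1$.
- It has *depth* $K$ if, whatever sets are added, $m_x\le K$ whenever it returns scores.
- It is *binary* if all its scores are 0 or 1.

**Lemma 1** (Minimum-Norm Witnesses). *For $\delta>0$, let*
$$W(S)=\{f:\ \|f\|\le1,\ f(x)\ge(1+\delta)\tau,\ |f(c)|\le\varepsilon\ \ \forall c\in S\}.$$
*Retire $x$ if $W(S)$ is empty. Otherwise let $f_S$ be its element of least norm, and set $s_x(c)=\mathbb I\{|f_S(c)|\ge(1+\delta)\varepsilon\}$. This binary rule runs in polynomial time, is valid for (3), and has depth $\rho/\delta^2$. At retirement, $\mathrm{err}(x\mid S)\le(1+\delta)\tau$.*

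### B. Optimization Algorithm

**Algorithm 1: WitnessCover**

1. Set $S=\emptyset$. Make every $x\in\mathcal V$ active, with $m_x=0$.
2. Call the rule of each active point. If no point remains active, return the concatenation of the tours found.
3. Give each active point weight $y_x=2^{-m_x}$. Use a routing subroutine to find a short tour $P$ with large $\sum_xy_x\min\{1,s_x(P)\}$.
4. Add $P$ to $S$, update the counters, and go to Step 2.

The subroutines for Step 3 are specified in the proof of Lemma 2. They give the factors $\beta$ below, for any fixed $\eta>0$. In the randomized rows, cost and time are bounded in expectation, while the accuracy guarantee always holds.

**Table I. Routing factors.**

| Row | Travel metric | Rules | Running time | $\beta$ |
|---|---|---|---|---|
| 1 | tree | binary | randomized polynomial | $\log M$ |
| 2 | any | binary | randomized polynomial | $\log^2M$ |
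| 3 | any | any | quasi-polynomial | $\log M$ |
| 4 | any | any | polynomial | $\log^{2+\eta}M$ |

**Lemma 2** (From Depth to Tour Length). *Given valid polynomial-time rules of depth $K$, Algorithm 1 retires every point at cost $O((K+\log N)\beta)\cdot\mathrm{cost}(S^*)$.*

### C. Approximation Guarantees

**1) Arbitrary Kernels:** Lemmas 1 and 2 together prove the first result.

**Theorem 1** (Coupled Guarantee). *For every kernel, every $\delta\in(0,1]$, and every row of Table I, WitnessCover returns a tour through a set $S$ with $\mathrm{err}(x\mid S)\le(1+\delta)\tau$ for all $x\in\mathcal V$. Its cost is*
$$\boxed{O\big((\rho/\delta^2+\log N)\,\beta\big)\cdot\mathrm{OPT}.}$$

**2) Attentive Kernels:** Consider kernels on $\mathcal X\subseteq\mathbb R^d$ of the form
$$k(z,z')=\sum_{m=1}^qg_m(z)g_m(z')\,e^{-|z-z'|^2/(2\ell_m^2)},\qquad\sum_mg_m(z)^2\le1. \tag{6}$$
The functions $g_m$ are otherwise arbitrary. This family contains the squared exponential kernel. It also contains the Attentive kernel [5], as one sees by expanding the inner product in its definition. Put $r=\ell_{\max}/\ell_{\min}$. Implied constants may depend on $d$.

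**Lemma 3** (Localization). *Let $k$ have the form (6). Let $\delta\in(0,1]$, $\zeta\in(0,1)$, $\Lambda\ge1$, and $\lambda_0=\ln(e\Lambda/\zeta)$. There are*
$$R=O\big(\ell_{\max}\lambda_0/\sqrt\delta\big),\qquad D_0=O\big(q\,(r\lambda_0^{3/2}/\sqrt\delta)^d\big)$$
*such that the following hold for every $x$.*

*(i) For any finitely supported $a$ with $\|a\|_1\le\Lambda$, there are weights $a'$ with $|a'_c|\le|a_c|$, vanishing when $|c-x|>R$, such that $\mathrm{res}_x(a')\le\sqrt{1+\delta}\,\mathrm{res}_x(a)+\zeta$.*

*(ii) All $k_z$ with $|z-x|\le R$ lie within distance $\zeta$ of one subspace of dimension at most $D_0$.*

The lemma assumes nothing about the spacing of the readings, so it applies to the unknown optimal tour.

**Theorem 2** (Polylogarithmic Dependence on Noise). *Let $k$ have the form (6), let $\delta\in(0,1]$, and put $D=q(r\lambda^{3/2}/\sqrt\delta)^d$ with $\lambda$ as follows.*

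*(a) Let $\lambda=\ln\frac{eM(1+1/\sigma_n)}{\delta\sigma_{\rm tar}}$. With row 3 or 4 of Table I, WitnessCover achieves $\sigma^2_{\rm post}\le(1+\delta)\sigma_{\rm tar}^2$ on $\mathcal V$ at cost*
$$O\big((D\lambda/\delta+\log N)\beta\big)\cdot\mathrm{OPT}_{\rm var}.$$

*(b) Let $\lambda=\ln\frac{eM}{\delta\varepsilon\tau}$. With any row of Table I, it achieves $\mathrm{err}\le(1+\delta)\tau$ on $\mathcal V$ at cost*
$$O\big((D^2\lambda+\log N)\beta\big)\cdot\mathrm{OPT}.$$

**3) Continuous Workspaces:** Let $\mathcal X$ be a compact geodesic space, such as a free space with its shortest-path distance. Assume $\|k_z-k_{z'}\|\le H\,\mathrm{dist}(z,z')^\alpha$ for some $H,\alpha>0$. The planner is given a finite set $Z\ni o$ such that every point of $\mathcal X$ is within distance $h$ of $Z$, together with shortest paths between the points of $Z$.

**Theorem 3** (Continuous-Space Guarantee). *The guarantees of Theorems 1 and 2 hold at every point of $\mathcal X$, with $1+\delta$ replaced by $1+O(\delta)$, against the following benchmarks.*

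*(a) For worst-case error, take $Hh^\alpha\le\delta\min\{\varepsilon,\tau\}$ and $M=N=|Z|$. The benchmark is any closed curve through $o$ that achieves error $\tau$ on $\mathcal X$ while reading at all of its points.*

*(b) For variance, fix $J\ge1$ and take $Hh^\alpha\le\delta\sigma_{\rm tar}\min\{1,\sigma_n/\sqrt J\}$, $N=|Z|$, and $M=J|Z|$. The benchmark is any closed curve through $o$ that achieves variance $\sigma^2_{\rm tar}$ on $\mathcal X$ with at most $J$ readings. A uniform cost per reading is allowed.*

The resolution enters the ratio only through $\log|Z|$.

### D. Hardness of Approximation

**Theorem 4** (Product Lower Bound). *Fix $\eta\in(0,1)$. Let $\varepsilon(n)\le1/8$ and $\delta(n)\le1/4$ be positive rationals computable in time polynomial in $n$, with $\rho/\delta^2\le2^{\log^{1-\eta}n}$ for large $n$. Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Then no randomized quasi-polynomial algorithm achieves, on all instances with $M=N=n$, error at most $(1+\delta)\tau$ at cost at most*
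$$\boxed{(\rho/\delta^2+\log n)\,\log^{1-\eta}n\cdot\mathrm{OPT}.}$$
*This holds even for tree metrics with $\mathcal V=\mathcal C$ and $\tau=3\varepsilon$.*

Rows 1 and 3 of Table I therefore give the optimal ratio up to $\log^\eta n$ in this range.

Slack is also necessary. Taking $\varepsilon=1/8$ and $\delta$ as small as the theorem allows shows that meeting $\tau$ exactly is hard to approximate within $2^{\log^{1-\eta}n}$, even at $\rho=64$.

## VII. Key Findings and Conclusion

### A. The Price of Coupling

> For arbitrary kernels, under the assumptions of Theorem 4, the quasi-polynomial approximation threshold of coupled planning with certified error is $(\rho/\delta^2+\log n)\log n$, up to an arbitrarily small power of $\log n$.

Each term has a separate origin. Combining readings at one location contributes $\rho/\delta^2$, serving all locations contributes the inner logarithm, and routing contributes the outer one.

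### B. Spatial Structure and Continuous Space

The linear dependence on $\rho$ comes from general kernels. Attentive kernels with fixed structural parameters avoid it for both objectives, whatever the obstacles. For Hölder continuous kernels, passing to continuous space costs only a constant factor and a fine enough discretization.

### C. Remaining Questions

On general metrics, our polynomial-time ratio is one logarithm above the threshold. We have no matching lower bound for Theorem 2, and we do not treat (4) for arbitrary kernels. The kernel and the norm bound are assumed known, so online hyperparameter learning is not addressed. The algorithms have not been evaluated experimentally.

## Appendix: Proofs

### A. Proof of Proposition 1

If $f$ is admissible in (2), both $f$ and $-f$ can produce all-zero readings. Every estimator therefore has worst-case error at least $\mathrm{err}(x\mid S)$.

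The linear estimator with weights $a$ has error at most
$$\mathrm{res}_x(a)+\varepsilon\|a\|_1=\max_{\|f\|\le1}\Big[f(x)-\sum_ca_cf(c)+\varepsilon\|a\|_1\Big].$$
We may restrict $f$ to the finite-dimensional span of $k_x$ and the $k_c$. The minimax theorem then allows us to minimize over $a$ first. That infimum is $f(x)$ if $|f|\le\varepsilon$ on $S$, and $-\infty$ otherwise. This gives (5). ∎

### B. Proof of Lemma 1

The function $f_S$ lies in the span of $k_x$ and $\{k_c\}_{c\in S}$, so it is found by a convex quadratic program. The claim about retirement follows from (2).

*Validity.* Suppose $|f_S|<(1+\delta)\varepsilon$ on the finite set $S^*$. Then $|f_S|\le\mu\varepsilon$ on $S^*$ for some $\mu\in[1,1+\delta)$. The function $f_S/\mu$ is admissible in (2) for $S^*$ and exceeds $\tau$ at $x$. This contradicts feasibility.

*Depth.* Let $S\subseteq S'$ with $W(S')$ nonempty. Since $f_{S'}\in W(S)$ and $f_S$ is the projection of 0 onto this convex set, $\langle f_S,f_{S'}-f_S\rangle\ge0$. Hence
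$$\|f_{S'}\|^2\ge\|f_S\|^2+\|f_{S'}-f_S\|^2.$$
If $S'$ contains a candidate $c$ of score 1, then
$$\|f_{S'}-f_S\|\ge|f_{S'}(c)-f_S(c)|\ge\delta\varepsilon.$$
Thus $m_x\delta^2\varepsilon^2\le\|f_S\|^2\le1$ whenever scores are returned. ∎

### C. Proof of Lemma 2

A counter increases only when a new candidate is added, so we may replace $K$ by $\min\{K,M\}$. The round counts below are then polynomial.

Let $\Phi=\sum_{x\text{ active}}2^{-m_x}$, evaluated after Step 2. Initially $\Phi\le N$, and $\Phi\ge2^{-K}$ while any point is active. Since $2^{-u}\le1-u/2$ on $[0,1]$, the next value satisfies
$$\Phi'\le\Phi-\tfrac12\sum_xy_x\min\{1,s_x(P)\}. \tag{7}$$

*Rows 1 and 2.* We use two published results.

- On a rooted tree with groups of size at most $M$, one can sample in polynomial time a rooted subtree that meets each group with probability at least $p=\Omega(1/\log M)$. Its expected weight is at most that of the cheapest rooted subtree meeting all groups [12].
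- For any metric on $M+1$ points, one can sample in polynomial time a tree metric that dominates it and has expected stretch $O(\log M)$ [13].

Take the supports of the $s_x$ as groups. By validity, $S^*$ meets them all. Sample a subtree and traverse it twice, first drawing a fresh embedding in row 2. Conditioned on the past, the round has expected cost $O(1)\cdot\mathrm{cost}(S^*)$ in row 1 and $O(\log M)\cdot\mathrm{cost}(S^*)$ in row 2.

By (7), the conditional expectation of $\Phi'$ is at most $(1-p/2)\Phi$. Round $i+1$ is therefore needed with probability at most $\min\{1,2^KN(1-p/2)^i\}$. These probabilities sum to $O((K+\log N)/p)$. Whether a round is needed depends only on the past, so multiplying by the expected cost per round gives the bound.

*Rows 3 and 4.* Given a monotone submodular $F$ and a budget $L$, submodular orienteering finds a path from $o$ of length at most $b_1L$. Its value is at least $1/b_2$ times the best value of a path of length $L$. One can take $(b_1,b_2)=(1,O(\log M))$ in quasi-polynomial time [14], or $(O(\log^{2+\eta}M),O(1))$ in polynomial time [15]; see [17, Theorems 3.1 and 3.2]. Returning to $o$ at most doubles the length.

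Suppose $L\ge\mathrm{cost}(S^*)$. Use the monotone submodular function
$$F(P)=\sum_x\Big\lfloor\frac{2Ny_x}{\Phi}\Big\rfloor\min\Big\{M,\sum_{c\in P}\lfloor2Ms_x(c)\rfloor\Big\},$$
whose values are integers at most $2NM$. Validity gives $F(S^*)\ge NM$. Also,
$$F(P)\le\frac{4NM}{\Phi}\sum_xy_x\min\{1,s_x(P)\}.$$
By (7), the returned path gives $\Phi'\le(1-1/(8b_2))\Phi$. All points therefore retire within $8b_2(K\ln2+\ln N)+1$ rounds, each of cost at most $2b_1L$.

To find $L$, first try 0, then double repeatedly from the smallest positive distance. Abort any run that exceeds the round limit. The first successful run has $L\le2\,\mathrm{cost}(S^*)$. ∎

### D. Proof of Lemma 3

*Part (i).* Translate so that $x=0$. Let $p_m$ be the density of $\mathcal N(0,\ell_m^{-2}I)$, and define
$$F_m(\omega)=g_m(0)-\sum_ca_cg_m(c)e^{i\omega\cdot c}.$$
Then $\mathrm{res}_x(a)^2=\sum_m\int|F_m|^2p_m$. The triangle inequality in $\mathbb R^q$ gives $\sum_m\sup|F_m|^2\le(1+\Lambda)^2$.

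Set $\kappa=\delta/(8(d+3)\lambda_0)\le1$ and
$$\chi(z)=e^{-\kappa|z|^2/(2\ell_{\max}^2)}=\mathbb E\,e^{i\xi\cdot z},\qquad\xi\sim\mathcal N(0,\kappa\ell_{\max}^{-2}I).$$
Replacing $a_c$ by $a_c\chi(c)$ replaces $F_m(\omega)$ by $\mathbb EF_m(\omega+\xi)$. By Jensen's inequality,
$$\mathrm{res}_x(a\chi)^2\le\sum_m\int|F_m|^2\tilde p_m,$$
where $\tilde p_m$ is the density of $\mathcal N(0,(1+\kappa_m)\ell_m^{-2}I)$ and $\kappa_m=\kappa\ell_m^2/\ell_{\max}^2\le\kappa$.

On the region $\ell_m^2|\omega|^2\le\delta/\kappa$,
$$\tilde p_m/p_m\le e^{\kappa\ell_m^2|\omega|^2/2}\le e^{\delta/2}\le1+\delta.$$
For a standard Gaussian vector $G\in\mathbb R^d$, we have $\mathbb Ee^{|G|^2/4}=2^{d/2}$. The complementary region therefore has $\tilde p_m$-probability at most
$$\Pr\big[|G|^2>\delta/(2\kappa)\big]\le2^{d/2}e^{-(d+3)\lambda_0}\le\frac{\zeta^2}{16\Lambda^2}.$$
It follows that $\mathrm{res}_x(a\chi)^2\le(1+\delta)\mathrm{res}_x(a)^2+\zeta^2/4$.

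Put $R=\ell_{\max}\sqrt{2\lambda_0/\kappa}$, and obtain $a'$ from $a\chi$ by deleting the weights with $|c|>R$. At those locations $\chi\le e^{-\lambda_0}$, so the residual changes by at most $\Lambda e^{-\lambda_0}\le\zeta/2$. This proves (i).

*Part (ii).* Cover the ball of radius $R$ by $O((r\sqrt{\lambda_0/\delta})^d)$ balls of radius $\ell_{\min}\sqrt{\lambda_0}$. Fix one of them, with center $z_0$, and fix a component $m$. With $u=(z-z_0)/\ell_m$, the $m$th Gaussian kernel has feature coordinates $e^{-|u|^2/2}u^{\nu}/\sqrt{\nu!}$, indexed by multi-indices $\nu$.

The coordinates of degree above $j=\lceil5\lambda_0\rceil$ have total squared norm
$$\Pr[\mathrm{Poisson}(|u|^2)>j]\le2^{-j}e^{|u|^2}\le2^{-j}e^{\lambda_0}\le\zeta^2.$$
On this small ball, the features thus lie within $\zeta$ of a subspace of dimension at most $(j+1)^d$.

Sum these subspaces over the balls, and take the direct sum over $m$. Up to isometry, $k_z$ is the direct sum of the Gaussian features weighted by $g_m(z)$. Its squared distance from the resulting subspace is at most $\sum_mg_m(z)^2\zeta^2\le\zeta^2$. Projecting that subspace onto the closed span of the $k_z$ increases neither its dimension nor these distances. ∎

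### E. Proof of Theorem 2

We obtain accuracy $1+O(\delta)$. Dividing $\delta$ by an absolute constant gives the statement. Write $\mathcal C_x=\{c\in\mathcal C:|c-x|\le R\}$ and $A=S\cap\mathcal C_x$. In both parts, the chosen parameters satisfy $\lambda_0=O(\lambda)$, so $D_0=O(D)$.

**Part (a).**

*Localizing the optimum.* Apply Lemma 3 with $\Lambda=\max\{1,\sqrt M/\sigma_n\}$ and $\zeta=\min\{\delta\sigma_{\rm tar}/2,\sigma_n/\sqrt M\}$. The optimal weights in (1) for $S^*$ satisfy $\sigma_n\|a\|_2\le1$, and hence $\|a\|_1\le\Lambda$. Part (i) of the lemma and the triangle inequality in $\mathbb R^2$ give
$$\sigma_{\rm post}(x\mid S^*\cap\mathcal C_x)\le\sqrt{1+\delta}\,\sigma_{\rm tar}+\zeta\le(1+\delta)\sigma_{\rm tar}. \tag{8}$$

*The rule.* Let $k_A$ be the posterior covariance given the readings on $A$, and let $v=k_A(x,x)$. Retire $x$ if $v\le(1+\delta)^3\sigma_{\rm tar}^2$. Additional readings can only lower this variance. Otherwise set
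$$s_x(c)=\frac{k_A(x,c)^2}{\delta\sigma_n^2v}\qquad(c\in\mathcal C_x\setminus A),$$
and give all other candidates score zero.

For $P\subseteq\mathcal C_x\setminus A$, let $u=(k_A(x,c))_{c\in P}$. Taking a Schur complement gives $k_A(P,P)\succeq uu^\top/v$. Consequently,
$$\sigma_{\rm post}^2(x\mid A\cup P)\ge v-u^\top\big(uu^\top/v+\sigma_n^2I\big)^{-1}u=\frac{v}{1+\delta s_x(P)}, \tag{9}$$
$$\det\big(I+\sigma_n^{-2}k_A(P,P)\big)\ge1+\delta s_x(P). \tag{10}$$

*Validity.* Take $P=(S^*\cap\mathcal C_x)\setminus A$. By (8), the left side of (9) is at most $(1+\delta)^2\sigma_{\rm tar}^2<v/(1+\delta)$. Hence $s_x(S^*)>1$.

*Depth.* Let $\Gamma(A)=\ln\det(I+\sigma_n^{-2}k(A,A))$. By the block determinant formula and (10), adding $P$ increases $\Gamma$ by at least
$$\ln(1+\delta s_x(P))\ge\tfrac\delta2\min\{1,s_x(P)\}.$$
The eigenvalues of $k(\mathcal C_x,\mathcal C_x)$ are at most $M$. By Lemma 3(ii), those after the largest $D_0$ sum to at most $M\zeta^2\le\sigma_n^2$. Thus
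$$\Gamma(A)\le\Gamma(\mathcal C_x)\le D_0\ln(1+M/\sigma_n^2)+1.$$
The depth is $O(D\lambda/\delta)$, and Lemma 2 applies.

**Part (b).**

*Localizing the optimum.* Apply Lemma 3 with $\Lambda=1/\varepsilon$ and $\zeta=\delta\tau/(2(1+\Lambda)\sqrt{M+1})$. Every minimizer in (5) satisfies $\varepsilon\|a\|_1\le1$. Hence
$$\mathrm{err}(x\mid S^*\cap\mathcal C_x)\le\tau':=(1+\delta)\tau. \tag{11}$$

*Reducing the dimension.* Let $Y$ be spanned by the top $D_0$ principal directions of $\{k_z:z\in\mathcal C_x\cup\{x\}\}$, or by all of them if there are fewer. By Lemma 3(ii), each of these vectors lies within $\sqrt{M+1}\,\zeta$ of $Y$.

Define $\mathrm{err}_Y$ by restricting $f$ to $Y$ in (2). It satisfies (5) with the residual projected onto $Y$, and its minimizing weights also have $\|a\|_1\le\Lambda$. Therefore
$$\mathrm{err}(x\mid A)\le\mathrm{err}_Y(x\mid A)+\delta\tau/2. \tag{12}$$
If $Y=\{0\}$, this allows us to retire $x$ immediately.

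*The rule.* Otherwise maintain an ellipsoid in $Y$, initially the unit ball, that contains
$$W_Y(A)=\{f\in Y:\ \|f\|\le1,\ f(x)>\tau',\ |f|\le\varepsilon\text{ on }A\}.$$
This set only shrinks as $A$ grows. While the center of the ellipsoid lies outside it, apply a central cut using a violated constraint. When the center $f$ lies inside, return $s_x(c)=\mathbb I\{c\in\mathcal C_x,\ |f(c)|>\varepsilon\}$. This is valid by (11).

Each cut multiplies the volume by at most $e^{-1/(2\dim Y+2)}$ [26]. Retire $x$ once the volume is below that of a ball of radius $r_0=\delta\min\{\varepsilon,\tau\}/2$. This takes $O((\dim Y)^2\lambda)$ cuts, which is polynomial because $\dim Y\le M+1$. Every increment of $m_x$ forces a cut, so the depth is $O(D^2\lambda)$.

*Accuracy.* Suppose $\mathrm{err}_Y(x\mid A)\ge(1+\delta)^2\tau'$, with maximizer $f$. Consider any element of $Y$ within $r_0$ of $f/(1+\delta)$. Since $1/(1+\delta)+\delta/2\le1$, it has norm at most 1 and absolute value at most $\varepsilon$ on $A$. Its value at $x$ is at least $(1+\delta)\tau'-r_0>\tau'$.

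Thus $W_Y(A)$ contains a ball of radius $r_0$, which is impossible at retirement. By (12), a retired point has error at most $(1+\delta)^3\tau+\delta\tau/2$. Lemma 2 completes the proof. ∎

### F. Proof of Theorem 3

Let the benchmark curve have length $L$, and parametrize it by arclength from $o$. At each arclength $h,2h,\dots,\lfloor L/h\rfloor h$, make a detour to a point of $Z$ within distance $h$. Let $S_0$ consist of these points and $o$.

The resulting tour has length at most $L+2h\lfloor L/h\rfloor\le3L$. Every point $z$ of the curve has a point $c\in S_0$ with $\|k_z-k_c\|\le2Hh^\alpha$.

*(a)* If $\|f\|\le1$ and $|f|\le\varepsilon$ on $S_0$, then $|f|\le(1+2\delta)\varepsilon$ on the curve. Applying the benchmark guarantee to $f/(1+2\delta)$ gives $\mathrm{err}(x\mid S_0)\le(1+2\delta)\tau$.

*(b)* Give each point of $Z$ exactly $J$ copies, and move each benchmark reading to its own copy of the associated point of $S_0$. The number of readings is unchanged. The optimal weights in (1) have $\|a\|_1\le\sqrt J/\sigma_n$, so the residual changes by at most $2\delta\sigma_{\rm tar}$. The moved readings achieve $\sigma_{\rm post}\le(1+2\delta)\sigma_{\rm tar}$.

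In both cases, the finite instance with $\mathcal V=Z$ and the enlarged target has optimum at most three times the benchmark cost. Apply Theorem 1 or 2 to it; if the enlarged target is at least 1, the empty tour suffices.

By (1) and (5), both $\mathrm{err}(x\mid S)$ and $\sigma_{\rm post}(x\mid S)$ are 1-Lipschitz in $k_x$. Passing from $Z$ to $\mathcal X$ therefore adds at most $\delta\tau$ or $\delta\sigma_{\rm tar}$, respectively. ∎

### G. Proof of Theorem 4

We use two known gap reductions from a 3-CNF formula of size $m$.

**Label Cover** (the PCP theorem with parallel repetition [27], [28]). For any $t\ge2$, one can construct in time $m^{O(\log t)}$ a simple regular graph on a vertex set $U$, an alphabet $\Sigma$, and a relation $R_{uv}\subseteq\Sigma^2$ for each edge. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies less than a $1/(2t^2)$ fraction of the edges. The usual biregular instance is made regular by duplicating vertices, which preserves its value.

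**Group Steiner Tree** (the reduction of [23]). In randomized quasi-polynomial time, one can construct a rooted weighted tree $T$, a family $\mathcal G$ of nonempty vertex groups, and a number $L>0$, with size $n_0=|T|+|\mathcal G|\ge m$. The following holds with high probability. If the formula is satisfiable, a rooted subtree of weight at most $L$ meets all groups. Otherwise every such subtree has weight at least $L\log^{2-\eta/2}n_0$.

*Parameters.* Pad the formula to size $\lceil2^{(\log m)^{2/\eta}}\rceil$ and apply the second reduction. Set $n=n_0^4$, and evaluate $\varepsilon$ and $\delta$ at $n$. Put $K=\rho/\delta^2\ge1024$ and $t=\lfloor K/256\rfloor$.

Apply the first reduction to the unpadded formula. Since $\log m\le(\log n_0)^{\eta/2}$, its size is $2^{O((\log n_0)^{1-\eta/2})}=n_0^{o(1)}$. Each construction below therefore has at most $n$ points for large $m$. We pad to exactly $n$ with zero-feature points at the depot, and we take $\mathcal V=\mathcal C$ and $\tau=3\varepsilon$.

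**Case 1: $K<\log n$.** Use $T$ as the travel metric. Assign orthonormal vectors to the groups, and place a point with the vector of $G$ at each vertex of $G$.

If $S$ contains a point of $G$, all points of $G$ have error at most $\varepsilon$. Otherwise they have error $1>(1+\delta)\tau$. The gap $\Omega(\log^{2-\eta/2}n)$ transfers directly.

**Case 2: $K\ge\log n$.**

*Travel metric.* For each $u\in U$ and $i\in\Sigma$, take a copy $T_{u,i}$ of $T$. Identify all their roots with the depot. Add a remote leaf, far enough away that visiting it alone satisfies the cost bound (14) below.

*Kernel.* Each group $G$ has its own orthogonal block of coordinates, with orthonormal vectors $\mathbf g_u$, $\mathbf b_{u,i}$, and $\mathbf h_{uv}$. Each block has the following points.

| Type | Vector $\mathbf v_z$ | Location |
|---|---|---|
| label $(u,i)$ | $\mathbf g_u+\mathbf b_{u,i}$ | one at each vertex of $G$ in $T_{u,i}$ |
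| link, for $(i,j)\in R_{uv}$ | $\mathbf h_{uv}-\mathbf b_{u,i}-\mathbf b_{v,j}$ | depot |
| auxiliary $(u,i)$ | $\mathbf b_{u,i}$ | depot |
| edge $uv$ | $\mathbf g_u+\mathbf g_v+\mathbf h_{uv}$ | remote leaf |

Set $k(z,z')=\langle\mathbf v_z,\mathbf v_{z'}\rangle/4$, so that $k(z,z)\le3/4$.

*Completeness.* Suppose the formula is satisfiable, and let $(i_u)$ be a satisfying labeling. Read all depot points. In each $T_{u,i_u}$, traverse a subtree of weight at most $L$ that meets all groups. The cost is at most $2|U|L$.

In every block, each edge vector is the sum of two visited label vectors and one link vector. Each label vector equals
$$(\mathbf g_u+\mathbf b_{u,i_u})-\mathbf b_{u,i_u}+\mathbf b_{u,i}.$$
By (5), all errors are at most $3\varepsilon$. Thus $\mathrm{OPT}\le2|U|L$.

*A witness of small norm.* Now suppose the formula is unsatisfiable. Let $S$ achieve error $(1+\delta)\tau$ without visiting the remote leaf. Fix a block $G$, and let $A_u$ be the set of labels $i$ for which $S$ contains a label point $(u,i)$ of this block.

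We claim that every edge with $|A_u|,|A_v|\le t$ has $(A_u\times A_v)\cap R_{uv}\ne\emptyset$. Suppose that some edge $uv$ does not. Put $\gamma=4\delta\le1$ and $f(z)=\varepsilon\langle\mathbf w,\mathbf v_z\rangle$, where
$$\mathbf w=(1+\gamma)(\mathbf g_u+\mathbf g_v)+(1-\gamma)\mathbf h_{uv}-\gamma\sum_{i\in A_u}\mathbf b_{u,i}-\gamma\sum_{j\in A_v}\mathbf b_{v,j}.$$
Then
$$\|f\|^2\le4\varepsilon^2\|\mathbf w\|^2\le4\varepsilon^2(8+32\delta^2t)\le\tfrac12+\tfrac12=1.$$
On $S$, the values of $f/\varepsilon$ are as follows.

- Selected label points of $u$ and $v$ give 1.
- Links of $uv$ give $1-\gamma$ or 1, because at most one of their two labels is selected.
- Other links give 0 or $\gamma$, because the graph is simple.
- Auxiliary points give 0 or $-\gamma$.
- All other points of $S$ give 0.

So $f$ is admissible in (2). At the edge point $uv$, it equals $(3+4\delta)\varepsilon>(1+\delta)\tau$. This contradiction proves the claim.

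*Many labels are needed.* Suppose $\sum_u|A_u|\le t|U|/4$. Then at most a quarter of the vertices have more than $t$ labels. By regularity, the claim applies to at least half of the edges. Choosing a uniform label from each nonempty $A_u$ satisfies at least a $1/(2t^2)$ fraction of the edges in expectation, which is impossible. Hence, in every block,
$$\sum_u|A_u|>t|U|/4. \tag{13}$$

*The two gaps multiply.* Let $Q_{u,i}$ be the smallest rooted subtree of $T_{u,i}$ containing the points of $S$ in that copy. Then $\mathrm{cost}(S)=2\sum_{u,i}\mathrm{weight}(Q_{u,i})$.

View these as subtrees of $T$. By (13), each group meets more than $t|U|/4$ of them. Giving each subtree the coefficient $4/(t|U|)$ therefore covers all groups fractionally.

Weighted set cover on $n_0$ elements has integrality gap at most $1+\ln n_0$ [29]. Some union of the $Q_{u,i}$ thus meets all groups and has weight at most $2(1+\ln n_0)\,\mathrm{cost}(S)/(t|U|)$. This union is a rooted subtree of $T$, so
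$$\mathrm{cost}(S)\ge2|U|L\cdot\frac{t\,\log^{2-\eta/2}n_0}{4(1+\ln n_0)}. \tag{14}$$
Compared with the satisfiable case, the gap is $\Omega(K\log^{1-\eta/2}n)$.

*Conclusion.* In both cases the gap is $\Omega((K+\log n)\log^{1-\eta/2}n)$, which exceeds the ratio in the theorem by an unbounded factor. An algorithm attaining that ratio, even in expectation, would distinguish satisfiable from unsatisfiable formulas with bounded error. Since $n$ is quasi-polynomial in $m$, this would put NP in $\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. ∎
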